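# Sharp accuracy limits for Toeplitz-plus-Hankel and corner-overlapped eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizations of $-u''=\lambda u$ on a uniform mesh give generalized matrix eigenvalue problems (GEVPs) assembled from one pair of element matrices. Deng solved two such families analytically: banded Toeplitz-plus-Hankel matrices and corner-overlapped block-diagonal matrices. We determine how accurate these families, and all families between them, can be. Each element contributes $p$ unknowns and shares at most $r$ with the next element. The error is the largest relative eigenvalue error over all branches of the dispersion relation. For arbitrary real symmetric element matrices with positive definite assembled mass, the least error has order $p^{-1}\exp(-\pi\sqrt{2r})$. For conforming Galerkin methods it has order $\exp(-\sqrt{2\pi^2r+\log^2p})$. Both estimates are two-sided, with absolute constants, for all $p,r\ge1$.

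## 1 Introduction

Linear finite elements of size $h=1/(n+1)$ turn the Dirichlet problem $-u''=\lambda u$ on $(0,1)$ into the GEVP $Ax=\mu Bx$ with
$$A=\tfrac1h\operatorname{tridiag}(-1,2,-1),\qquad B=\tfrac h6\operatorname{tridiag}(1,4,1).$$
The eigenvalue $\mu_j$ of the eigenvector $(\sin j\pi kh)_k$ satisfies
$$\frac{\mu_j}{(j\pi)^2}=\frac{6(1-\cos\theta)}{\theta^2(2+\cos\theta)},\qquad \theta=j\pi h .$$
For $j=n$ this ratio tends to $12/\pi^2$. Refining the mesh therefore cannot make the whole spectrum accurate.

Deng [3] gave formulas of this kind, with free matrix entries, for two families. One consists of Toeplitz-plus-Hankel matrices of any bandwidth, motivated by isogeometric analysis (IGA). The other consists of corner-overlapped block-diagonal matrices, motivated by the finite element method (FEM). He proposed using them to design better methods. We ask how much such a design can achieve.

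The inaccurate optical branches of high-order FEM are described in [9]. Outlier-free spline spaces were analysed by Manni, Sande and Speleers [14]. Lamsahel et al. [10] showed that their matrices are exactly of Deng's first type. At bandwidth $m$, these splines still have a largest relative error of at least $c/m$ (Section 3). Bianchi [1] relates the largest relative error of a given method to its symbol. Finite difference coefficients have been optimized over prescribed ranges of wavenumbers; see [12, 13]. We know of no earlier sharp bounds that cover all element matrices, or all conforming shape functions, of a given size and overlap.

Let $\mathcal E(p,r)$ be the least relative error, over the whole dispersion relation, of a scheme with $p$ unknowns per element and overlap at most $r$. Let $\mathcal E_c(p,r)$ be the same quantity for conforming Galerkin schemes. Section 2.1 gives the definitions. We prove that
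$$\mathcal E(p,r)\asymp\exp\big(-\pi\sqrt{2r}-\log p\big),\qquad \mathcal E_c(p,r)\asymp\exp\Big(-\sqrt{2\pi^2r+\log^2p}\Big).$$
Deng's families are the cases $p=1$ and $r=1$. The first allows root-exponential accuracy, whereas the second cannot improve on $c/p$. When $r\ge\log^4p$, conformity costs a factor of order $p$.

The first formula with $p=1$ is essentially the classical theory of rational approximation of $|x|$ [15, 16], and we use products of the kind introduced by Newman [15] and Ganelius [7]. The new content is the dependence on $p$ and the separate law for conforming methods. Logarithmic dimension counts related to the latter appear in Landau and Widom [11] and, for free fermions, in Franco-Rubio and Cirac [6]. Our proofs do not use those two results.

Section 2 proves the two formulas. Section 3 applies them to Deng's families and to blocks of a fixed size. Section 4 discusses their scope.

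## 2 Main results

### 2.1 Notation and problem statement

We write $\iota^2=-1$, $\ell=\log p$ and $\hat u(\xi)=\int u(x)e^{-\iota\xi x}dx$. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$. Relative errors are scale invariant, so we take the elements to be $(l\pi,(l+1)\pi)$, $l\in\mathbb Z$.

Let $p,r\ge1$, and choose integers $m_1,\dots,m_p\ge0$ with $\sum m_a\le r$. The unknowns are $x_{a,l}$, $1\le a\le p$, $l\in\mathbb Z$. Element $l$ involves the unknowns $x_{a,l-i}$ with $0\le i\le m_a$. It thus has at most $p+r$ unknowns and shares at most $r$ with the next element. Every element uses the same real symmetric matrices $K$ and $M$.

For Bloch waves $x_{a,l}=x_ae^{\iota\pi tl}$, the assembled GEVP becomes $A(t)x=\mu B(t)x$, where
$$A(t)=E^*KE,\qquad B(t)=E^*ME,\qquad E(z)_{(a,i),b}=\delta_{ab}z^i,\qquad z=e^{-\iota\pi t}.$$
We call this a *scheme of type $(p,r)$* if $B(t)$ is positive definite for all real $t$. Its eigenvalues are $\mu_1(t)\le\dots\le\mu_p(t)$. For $p=1$ we obtain the Toeplitz pairs of bandwidth $r$. For $r=1$ we obtain the corner-overlapped block-diagonal pairs with blocks of order $p+1$.

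For $0<t<1$, let $\omega_1<\omega_2<\cdots$ be the moduli of the points $\xi_j$ of $t+2\mathbb Z$, so that $j-1<\omega_j<j$. The exact eigenvalues at wavenumber $t$ are $\lambda_j=\omega_j^2$. We define
$$\operatorname{err}=\sup_{0<t<1}\ \max_{1\le j\le p}\ \Big|\frac{\mu_j(t)}{\lambda_j(t)}-1\Big| .$$
On a ring of $n$ elements, the $np$ discrete eigenvalues are $\mu_j(2l/n)$. So $\operatorname{err}$ measures the entire spectrum, with each mode compared to the exact mode of the same wavenumber and branch.

A scheme is *conforming* if $K$ and $M$ are the stiffness and mass matrices on $(0,\pi)$ of the functions $\phi_a(\cdot+i\pi)$, where the $\phi_a\in H^1(\mathbb R)$ are real and supported in $[0,(m_a+1)\pi]$. The $C^{r-1}$ splines of degree $p+r-1$ are an example. By Parseval's identity, the $\mu_j(t)$ are then the Ritz values of $\operatorname{diag}(\lambda_j)_{j\ge1}$ on the $p$-dimensional space
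$$V_t=\operatorname{span}\{(\hat\phi_a(\xi_j))_{j\ge1}:1\le a\le p\}.$$
In particular, $\mu_j\ge\lambda_j$.

The infimum of $\operatorname{err}$ over all schemes of type $(p,r)$ is $\mathcal E(p,r)$. The infimum over the conforming ones is $\mathcal E_c(p,r)$.

We also put
$$d_j=|p-\omega_j|,\qquad \tau=d_p=d_{p+1},\qquad \sigma=1-\tau,\qquad \chi_k=1-(-1)^k\cos\pi t .$$
Then $\cos\pi\sigma=(-1)^{p-1}\cos\pi t$ and $\chi_k+\chi_{k+1}=2$. The numbers $\omega_1,\dots,\omega_p$ are the $|\sigma+a|$ with $a\in\mathcal A=\{1-p,3-p,\dots,p-1\}$.

We use two published results.

**(V)** (Vyacheslavov [16].) A real rational function with numerator and denominator of degree at most $n$ differs from $|y|$ by at least $ce^{-\pi\sqrt n}$ somewhere on $[-1,1]$.

**(F)** (Forney [5].) Every $p$-dimensional subspace $\mathcal U\subset\mathbb R(z)^N$ has a basis of polynomial vectors, of degrees $m_1,\dots,m_p$, with two properties. The vectors are linearly independent at every $z\in\mathbb C$. The polynomial vectors of degree less than $n$ in $\mathcal U$ form a real space of dimension $\sum_a(n-m_a)_+$. In particular, if this dimension is at least $np-r$ for large $n$, then $\sum m_a\le r$.

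### 2.2 Auxiliary results

Let $g(s)=-\log|\tanh(s/2)|=2\sum_{n\text{ odd}}e^{-n|s|}/n$, where $n\ge1$. Its Fourier transform is $\pi\tanh(\pi\xi/2)/\xi$, and $\int_x^\infty g\le g(x)$ for $x>0$. It follows that
$$g*\operatorname{sech}^2=\pi\operatorname{sech},\qquad g*\rho=\tfrac{\pi^2}{2}\rho+O(1)\quad\text{if }|\rho'|\le1\text{ on }\mathbb R. \tag{2.1}$$

**Lemma 2.1 (Discretizing a potential).** *Let $\rho\ge1$ be Lipschitz on a compact interval $I$, with $|\rho'|\le5\rho$. There are at most $\int_I\rho+2$ distinct real points $s_i$ such that*
$$\sum_i g(s-s_i)\ge\int_I g(s-s')\rho(s')\,ds'-C\qquad\text{for all }s\in\mathbb R .$$

*Proof.* Extend $\rho$ continuously by constants, and let $S$ be the inverse of $s\mapsto\int_{\min I}^s\rho$. Take $s_i=S(i)$ for $0\le i\le n=\lceil\int_I\rho\rceil$. Fix $s=S(u_0)$ and put $h(u)=g(s-S(u))\ge0$. It suffices to show that $\int_0^nh$ exceeds its trapezoidal sum by at most $C$.

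For $|u-u_0|\le2$ we have $\rho(S(u))\asymp\rho(s)$, hence $h(u)=\log\rho(s)-\log|u-u_0|+O(1)$. This handles the unit intervals that meet $(u_0-1,u_0+1)$.

On the other intervals, the total error is bounded by the variation of $h'$. With $s'=S(u)$ we have $|h'|=1/(\rho(s')\sinh|s'-s|)$. The variation is therefore at most
$$\int_{|s'-s|\ge c/\rho(s)}\frac{5+\coth|s'-s|}{\rho(s')\sinh|s'-s|}\,ds'\le C.\qquad\square$$

**Lemma 2.2 (A Newman product).** *Let $L\ge1$ and $\varepsilon=e^{-L}$. There is a product $b(y)=\prod_{i=1}^N\frac{y-a_i}{y+a_i}$ with all $a_i>0$ such that*
$$N\le\frac{L^2+2L\ell}{4\pi^2}+C(L+\ell),\qquad b(y)^4\le C\varepsilon\,\frac{1+y}{\varepsilon+y}\quad(0\le y\le p).$$

*Proof.* Let $\rho(s)=1+\min\{L,(L+s)_+\}/(2\pi^2)$. Apply Lemma 2.1 on $[-L,\ell]$, add $\lceil\rho(\ell)\rceil$ copies of the point $\ell$, and put $a_i=e^{s_i}$.

For $s\le\ell$, the added points dominate the contribution of $(\ell,\infty)$ to $(g*\rho)(s)$. The contribution of $(-\infty,-L)$ is bounded. Hence
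$$-\log|b(e^s)|=\sum_i g(s-s_i)\ge(g*\rho)(s)-C,$$
and (2.1) gives the claim. $\square$

Next, define
$$G(\lambda)=\prod_{k=0}^{p-1}(\lambda-k^2),\quad U(\lambda)=\frac{\prod_{j\le p}(\lambda-\lambda_j)}{G(\lambda)},\quad \gamma_\sigma(x)=\frac{2^x\,\Gamma(\frac{x+1+\sigma}2)\Gamma(\frac{x+1-\sigma}2)}{\sqrt{2\pi}\,\Gamma(x)} .$$
Standard estimates for $\Gamma$ and $\Gamma'/\Gamma$ give, uniformly for $0\le\sigma<1$,
$$\gamma_\sigma(x)\asymp\sqrt{1+x}\quad(x\ge1-\sigma),\qquad |\gamma_\sigma'(x)/\gamma_\sigma(x)|\le C/x\quad(x\ge1). \tag{2.2}$$

**Lemma 2.3 (The exact characteristic function).** *We have*
$$U(\omega^2)=\frac{\cos\pi t-\cos\pi\omega}{\omega\sin\pi\omega}\,\gamma_\sigma(p+\omega)\,\gamma_\sigma(p-\omega), \tag{2.3}$$
$$U(\lambda_k)^2\le C\min(1,d_k)^2\,\frac{1+\min(d_k,p)}{p}\qquad(k>p). \tag{2.4}$$

*Proof.* Let $\Pi(x)=\prod_{a\in\mathcal A}(x-a)=2^p\Gamma(\frac{x+p+1}2)/\Gamma(\frac{x-p+1}2)$. The numerator of $U(\omega^2)$ is $\Pi(\omega-\sigma)\Pi(\omega+\sigma)$, and $G(\omega^2)=\omega\Gamma(\omega+p)/\Gamma(\omega-p+1)$. The reflection formula gives (2.3).

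For $\omega\ge p$, the numerator is $\prod_a((\omega-a)^2-\sigma^2)\le\Pi(\omega)^2$. Apply $(\omega-i)^2\ge(\omega-i-1)(\omega-i+1)$ at each midpoint $i$ of consecutive points of $\mathcal A$. This gives $U(\omega^2)^2\le1-(p-1)^2/\omega^2$, which proves (2.4) for $k\ge p+2$. For $\omega=\omega_{p+1}$, the factor with $a=p-1$ improves the bound on $U$ by $1-\sigma^2/(1+\tau)^2\le4\tau$. $\square$

**Lemma 2.4 (A cosine element).** $\mathcal E_c(p,1)\le C/p$.

*Proof.* Use the continuous functions that lie in $\operatorname{span}\{1,\cos x,\dots,\cos px\}$ on each element. The Bloch condition $u(\pi)=e^{\iota\pi t}u(0)$ is one linear constraint on a diagonal eigenvalue problem. Hence $\mu_j$ is the zero in $((j-1)^2,j^2)$ of
$$S_p(\mu)=-\frac{\chi_0}2+\sum_{k=1}^p\frac{\chi_k\,\mu}{k^2-\mu}.$$
The full series $S_\infty(\omega^2)=\pi\omega(\cos\pi t-\cos\pi\omega)/(2\sin\pi\omega)$ vanishes at $\lambda_j$.

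For $j\le p/2$ we therefore have $|S_p(\lambda_j)|\le C\lambda_j/p$. The terms $k=j,j+1$ give $S_p'\ge c$ on $((j-1)^2,j^2)$. Thus $\mu_j-\lambda_j\le C\lambda_j/p$.

For $j>p/2$ with $j\ge2$, we have $\mu_j/\lambda_j\le j^2/(j-1)^2\le1+C/p$. Finally, for $p=1$ we have $\mu_1=\chi_0/(\chi_0+2\chi_1)\le C\lambda_1$. $\square$

### 2.3 Arbitrary element matrices

**Theorem 2.5 (Optimal accuracy, arbitrary element matrices).** *For all $p,r\ge1$,*
$$\mathcal E(p,r)\asymp p^{-1}e^{-\pi\sqrt{2r}} .$$

*Proof of the lower bound.* Put $\varepsilon=p\cdot\operatorname{err}$. We may assume $\varepsilon\le1$.

The $(a,b)$ entry of $\lambda B(t)-A(t)$ contains only the powers $z^{-m_a},\dots,z^{m_b}$, and replacing $z$ by $1/z$ transposes the matrix. Its determinant thus has degree at most $r$ in $\cos\pi t$. Equivalently, it has degree at most $r$ in $y^2$, where $y=\cos(\pi\sigma/2)$. Let $\nu=(p+3)^2$ and
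$$R=\sum_{j\le p}\frac p{\nu-\mu_j},\qquad F=\sum_{j\le p}\frac p{\nu-\lambda_j}=\sum_{a\in\mathcal A}\frac p{\nu-(\sigma+a)^2}.$$
The function $R/p$ is a logarithmic derivative of the determinant, so $R$ is rational of degree at most $r$ in $y^2$. Since $|\mu_j-\lambda_j|\le\varepsilon p$ and $\nu-\lambda_j\ge(d_j+3)p$, we have $|R-F|\le C\varepsilon$.

For complex $|\sigma|\le2$, termwise estimation gives $|dF/d\sigma|\le C$. At $\sigma=1$ the terms of the derivative cancel by symmetry, except for the one with $a=p-1$. This leaves $2p^2/(6p+9)^2\ge c$.

Write $F=F_0(y^2)+yF_1(y^2)$ near $y=0$. By these two estimates, there is an absolute $y_0\in(0,1)$ such that $F_0-F_0(0)$, $F_1$ and $1/F_1$ are analytic and bounded by $C$ for $|y|\le2y_0$.

In the identity $y=(F-F_0)/F_1$, replace $F$ by $R$. Replace $F_0$ and $1/F_1$ by their Taylor polynomials of degree $s$ in $y^2$. The result is an even rational function of degree at most $2r+4s$ that is within $C(\varepsilon+4^{-s})$ of $|y|$ on $[-y_0,y_0]$. By (V),
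$$\varepsilon+4^{-s}\ge ce^{-\pi\sqrt{2r+4s}} .$$
Take $s=\lceil C_0\sqrt r\rceil$ with $C_0$ a large absolute constant. Then $4^{-s}$ is at most half the right side, and $\sqrt{2r+4s}\le\sqrt{2r}+C$. $\square$

For the upper bound, we write the exact eigenvalues as those of a rank-one update of a diagonal matrix. This is Löwner's formula as used in [8], a relative of the eigenvector-eigenvalue identity [4].

*Proof of the upper bound.* Let $\varepsilon=e^{-L}$, with $L$ larger than an absolute constant. We construct a scheme with overlap at most $L^2/(2\pi^2)+C_1L$ and $\operatorname{err}\le C\varepsilon/p$. The theorem then follows with $L=\pi\sqrt{2r}-\pi^2C_1$, or from Lemma 2.4 if this $L$ is too small.

*Step 1: an exact model.* Taking residues in (2.3) gives
$$U(\lambda)=1-\sum_{k=0}^{p-1}\frac{v_k}{\lambda-k^2},\qquad v_k=\chi_k\bar v_kf_k,\qquad f_k=\frac{\gamma_\sigma(p+k)\gamma_\sigma(p-k)}{\gamma_0(p+k)\gamma_0(p-k)},$$
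where $\bar v_k\asymp\sqrt{p(p-k)}$ does not depend on $t$. So $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\operatorname{diag}(k^2)+uu^T$ with $u_k^2=v_k$.

*Step 2: rational approximation.* We have
$$\gamma_\sigma(x)/\gamma_0(x)=\prod_{l\ge0}\big(1-\sigma^2/(x+1+2l)^2\big)^{-1}.$$
Moreover, $\sigma^2=(\frac2\pi\arccos y)^2$ is a power series in $1-y$ with nonnegative coefficients and radius $2$. Hence $|\sigma|\le4/3$ on the disc $|y-1|\le3/2$. On this disc $f_k$ is analytic and $|f_k-1|\le C/(p-k)$. Also $f_k\ge1$ on $[0,1]$.

Let $P_k$ be the Taylor polynomial of $f_k$ at $y=1$ of degree $s=\lceil3L\rceil$. For $0\le y\le1$, Cauchy's estimates give
$$|P_k(y)-f_k(y)|\le\frac{C\varepsilon}{p-k},\qquad |P_k(y)-P_k(-y)|\le\frac{Cy(1+y)^s}{p-k}.$$
Take the $a_i$ from the case $p=1$ of Lemma 2.2, and set
$$Q(y)=(1+y)^s\prod_i(y+a_i)^4,\qquad \tilde f_k=\frac{Q(y)P_k(y)+Q(-y)P_k(-y)}{Q(y)+Q(-y)} .$$
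On $(0,1]$ we have $0\le Q(-y)/Q(y)\le C\varepsilon y^{-1}(1+y)^{-s}$. Therefore
$$\tilde v_k:=\chi_k\bar v_k\tilde f_k=(1+\eta_k)v_k,\qquad |\eta_k|\le C\varepsilon/(p-k).$$
The $\tilde v_k$ are nonnegative rational functions of $\cos\pi t$ with a common positive denominator. The numerators and the denominator have degree at most $r_1=2N+s+1\le L^2/(2\pi^2)+C_1L$.

*Step 3: element matrices.* By the Fejér–Riesz theorem, $\tilde v_k=|q_k(z)/q(z)|^2$ for real polynomials of degree at most $r_1$, with $q\ne0$ on $|z|=1$. Let
$$\mathcal U=\Big\{(x_0,\dots,x_{p-1},w)\in\mathbb R(z)^{p+1}:\ \sum_k q_kx_k=qw\Big\}.$$
Its polynomial vectors of degree less than $n$ form a space of dimension at least $n(p+1)-(n+r_1)=np-r_1$. By (F), it has a basis matrix $XE(z)$ with $X$ real and constant and $\sum m_a\le r_1$. Put
$$K=X^T\operatorname{diag}(0^2,1^2,\dots,(p-1)^2,1)X,\qquad M=X^T\operatorname{diag}(1,\dots,1,0)X .$$
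For $|z|=1$, the columns of $XE(z)$ span the graph $w=\sum q_kx_k/q$. Hence $B(t)$ is positive definite, and the $\mu_j$ are the eigenvalues of $\operatorname{diag}(k^2)+uu^T$ with $u_k^2=\tilde v_k$.

*Step 4: perturbation.* Let $u_k^2=(1+\theta\eta_k)v_k$ for $0\le\theta\le1$. No $u_k$ vanishes, so all eigenvalues are simple. Let $\mu=\omega^2$ be one of them, with unit eigenvector $x$, and put $\beta=(u^Tx)^2$. Then
$$(\mu-k^2)^2x_k^2=\beta u_k^2,\qquad \mu=\beta+\sum_k k^2x_k^2,\qquad \frac{d\mu}{d\theta}=\sum_k\frac{\eta_k(\mu-k^2)}{1+\theta\eta_k}x_k^2 .$$
We claim that, as long as $\omega\le p+1$,
$$\sum_k\frac{|\mu-k^2|}{p-k}\,x_k^2\le\frac{C\mu}p. \tag{2.5}$$
Put $D=p-\omega$ and split the sum into three parts.

- The terms with $k\le p/2$ contribute at most $4\mu/p$.
- If $k>p/2$ and $p-k\ge D/2$, then $|\mu-k^2|\le Cp(p-k)$. Since $\sum_{k>p/2}x_k^2\le4\mu/p^2$, these terms contribute at most $C\mu/p$.
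- Terms with $p-k<D/2$ occur only if $D>2$. They have $k^2-\mu\ge pD/4$, so they contribute at most $C\beta/\sqrt{pD}$. If $D\ge p/2$, use $\beta\le\mu$. Otherwise $\mu\ge p^2/4$, and the indices $k=\lfloor\omega\rfloor,\lfloor\omega\rfloor+1$ in $1=\beta\sum u_k^2/(\mu-k^2)^2$ give $\beta\le Cp^{3/2}$. In both cases the contribution is at most $C\mu/p$.

This proves (2.5), and so $|d\mu/d\theta|\le C\varepsilon\mu/p$. For small $\varepsilon$ the condition $\omega\le p+1$ persists up to $\theta=1$. Hence $\operatorname{err}\le C\varepsilon/p$. $\square$

### 2.4 Conforming element matrices

We first show that accurate eigenvalues force every trial function to be nearly band-limited.

**Lemma 2.6 (High frequencies of trial functions).** *Let a conforming scheme have $\operatorname{err}\le\varepsilon/p$, with $\varepsilon$ below an absolute constant. Put $y_j=|p^2-\lambda_j|/p$. Then every $x\in V_t$ satisfies*
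$$\sum_{k>p}\frac{y_k}{(1+y_k)^{1/2}}|x_k|^2\le C\varepsilon\sum_{j\le p+1}(1+y_j)^{1/2}|x_j|^2 .$$

*Proof.* Write $\|x\|_\alpha^2=\sum_j(1+y_j)^\alpha|x_j|^2$. For an integer $s\ge0$, let $q=\min(2^s,p)$. Choose a $q$-dimensional subspace of $V_t$ on which the first $p-q$ coordinates vanish, and let $P_s$ be the orthogonal projection onto it.

The trace of $\operatorname{diag}(\lambda_j)$ on this subspace is at most the sum of the $q$ largest Ritz values. That sum is at most $\sum_{j=p-q+1}^p\lambda_j+q\varepsilon p$. Subtracting $p^2q$ and dividing by $p$ gives
$$\sum_{k>p}y_k(P_s)_{kk}+\sum_{j=p-q+1}^py_j\big(1-(P_s)_{jj}\big)\le2^s\varepsilon. \tag{2.6}$$

Let $f$ be a vector supported on $j<p$. For $s\ge1$, let $f_s$ be its part on $2^{s-1}\le p-j<2^s$, where $y_j\asymp2^s$. Put $h_s=P_sf_s-f_s$. This vector vanishes for $j\le p-q$, and $y_j\le2^{s+1}$ for $p-q<j\le p$. Hence (2.6) gives
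$$\|h_s\|_0^2\le C\varepsilon\|f_s\|_0^2,\qquad\|h_s\|_1^2\le C2^s\varepsilon\|f_s\|_0^2 .$$
For $s\le s'$ it follows that
$$|\langle h_s,h_{s'}\rangle_{1/2}|\le\|h_s\|_1\|h_{s'}\|_0\le C\varepsilon\,2^{-(s'-s)/4}\|f_s\|_{1/2}\|f_{s'}\|_{1/2}.$$
So $h=\sum h_s$ satisfies $\|h\|_{1/2}^2\le C\varepsilon\|f\|_{1/2}^2$.

Let $v$ be a unit vector in the range of $P_0$. It is supported on $j\ge p$, and $\sum_{k>p}y_k|v_k|^2\le\varepsilon$. In particular, $\sum_{k>p+1}|v_k|^2\le\varepsilon$.

Now consider $x=\alpha v+f+h\in V_t$. For small $\varepsilon$, the sum on the right of the asserted inequality is at least $\frac14(|\alpha|^2+\|f\|_{1/2}^2)$. The linear map $(\alpha,f)\mapsto x$ is therefore injective, and hence onto $V_t$. The left side is at most $2\varepsilon|\alpha|^2+2\|h\|_{1/2}^2$, which proves the lemma. $\square$

**Theorem 2.7 (Optimal accuracy, conforming methods).** *For all $p,r\ge1$,*
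$$\mathcal E_c(p,r)\asymp\exp\Big(-\sqrt{2\pi^2r+\log^2p}\Big).$$

*Proof of the lower bound.* Let $\varepsilon=p\cdot\operatorname{err}$, which is positive by Theorem 2.5. Let $\delta=H\varepsilon$, where $H$ is a large absolute constant fixed in Step 3. Until then, constants do not depend on $H$. We may assume that $\delta\le1$ and that Lemma 2.6 applies, since otherwise $\operatorname{err}$ is at least a constant times $1/p$.

*Step 1: an inequality for all trial functions.* Put $P=p+\delta$ and $w=|P^2-\xi^2|/P$. For a finite combination $u$ of translates of the $\phi_a$, let
$$I_{\rm in}=\int_{|\xi|<P}(1+w)^{1/2}|\hat u|^2d\xi,\qquad I_{\rm out}=\int_{|\xi|>P}\frac{\delta+w}{(1+w)^{1/2}}|\hat u|^2d\xi .$$
Apply Lemma 2.6 to the Fourier samples of $u$ and of $\bar u$. If $\omega_{p+1}>P$, then $2\delta\le y_{p+1}\le3$, so for large $H$ the term $j=p+1$ is absorbed by the left side. For $|\xi|>P$ we also have $|p^2-\xi^2|/p\ge\delta+w$. Integration over $t$ gives
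$$I_{\rm out}\le C\varepsilon I_{\rm in}. \tag{2.7}$$

*Step 2: a set of zeros.* The map $\xi=P\tanh s$ takes the strip $|\operatorname{Im}s|<\pi/2$ onto the plane slit along the real rays $|\xi|\ge P$. Put $\kappa=P/\cosh s$. Then
$$w=|\kappa|^2/P,\qquad|d\xi|=w\,|ds|,\qquad\operatorname{Re}\kappa\ge|\operatorname{Im}\xi|,$$
and $\operatorname{Re}\kappa=0$ on the boundary of the strip.

Let $n=\lceil1/\delta\rceil$. On the real $s$-axis define
$$\rho_0=\frac{nw}2,\qquad\rho_1=\frac1{\pi^2}\log\frac{1+w/\delta}{1+w}.$$
Then $0\le\rho_1\le\rho_0/2$, $|\rho_0'|\le2\rho_0$ and $|\rho_1'|\le1$. Also $\int\rho_0=nP\le np+2$.

Apply Lemma 2.1 to $\rho_0-\rho_1$ on the interval $\{\rho_0\ge2\}$, taking no points if it is empty. The rest of $\rho_0-\rho_1$ has bounded potential. We obtain at most $np+4-\int\rho_1$ points $s_i$. By (2.1), the product $\Theta(s)=\prod_i\tanh\frac{s-s_i}2$ satisfies
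$$|\Theta(s)|^2e^{n\pi\kappa}\le C\,\frac{\delta+w}{\delta(1+w)}\qquad(s\in\mathbb R). \tag{2.8}$$

*Step 3: the dimension count.* Suppose that $\int\rho_1>r+4$. Then there are fewer than $np-r$ points $s_i$. At least $np-r$ translates of the $\phi_a$ are supported in $[0,n\pi]$, and they are independent because $B(t)$ is positive definite. So some combination $u\ne0$ of them has $\hat u(P\tanh s_i)=0$ for all $i$.

With $\eta=\kappa/\sqrt P$, set
$$\Omega=\frac{\eta(\sqrt\delta+\eta)}{(1+\eta)^{1/2}(1+\eta/\sqrt P)^{3/2}},\qquad \Phi(s)=\frac{e^{\iota n\pi\xi/2}\,\hat u(\xi)\,e^{-n\pi\kappa/2}\,\Omega}{\Theta(s)} .$$
Since $\operatorname{Re}\eta\ge0$, the function $\Omega$ is bounded and $|\Omega|^2\le Cw(\delta+w)(1+w)^{-1/2}$. On the real axis the reverse inequality also holds, with $c$ in place of $C$.

The function $e^{\iota n\pi\xi/2}\hat u(\xi)$ is $O(e^{n\pi|\operatorname{Im}\xi|/2})$. Thus $\Phi$ is analytic in the strip and is $O(e^{-|\operatorname{Re}s|})$ there. By subharmonicity, $\int_{\mathbb R}|\Phi|^2$ is at most the mean of the integrals of $|\Phi|^2$ over the two boundary lines. On these lines $|\Theta|=1$. Using (2.8), we get
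$$c\,\delta I_{\rm in}\le CI_{\rm out}.$$
For large $H$ this contradicts (2.7).

*Step 4: conclusion.* Hence $\int\rho_1\le r+4$. Since $\rho_1$ increases with $w$ and $w\ge pe^{-2|s|}$,
$$r+4\ge\frac1{\pi^2}\int_0^p\log\frac{1+w/\delta}{1+w}\,\frac{dw}w=\frac1{\pi^2}\int_p^{p/\delta}\log(1+w)\frac{dw}w\ge\frac{\log^2(p/\delta)-\ell^2}{2\pi^2}.$$
So $H\cdot\operatorname{err}=\delta/p\ge\exp(-\sqrt{2\pi^2(r+4)+\ell^2})$, which gives the lower bound. $\square$

For the upper bound, we apply a rational function of $-\partial^2$ to the component mode space of Craig and Bampton [2].

*Proof of the upper bound.* Let $\varepsilon=e^{-L}$, with $L$ larger than an absolute constant. We construct a conforming scheme with $\operatorname{err}\le C\varepsilon/p$ and overlap at most
$$\frac{L^2+2L\ell}{2\pi^2}+C_1(L+\ell). \tag{2.9}$$
The theorem then follows with $L=\sqrt{2\pi^2r+\ell^2}-\ell-\pi^2C_1$, or from Lemma 2.4 if this $L$ is too small.

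*Step 1: the multiplier.* For $0<a\le1$ and $\nu\in\{\frac14,\frac12\}$, let
$$T_{a,\nu}(y)=a^\nu\prod_{0\le l\le\log(p/a)}\frac{1+y^2/(ae^l)^2}{1+y^2/(ae^{l+\nu/2})^2}.$$
The $l$th factor passes from $1$ to $e^\nu$ near $|y|=ae^l$, with geometrically decaying deviations on both sides. So for real $|y|\le p$ we have $T_{a,\nu}\asymp(a+|y|)^\nu$ and $|yT_{a,\nu}'/T_{a,\nu}|\le C$.

With $b$ from Lemma 2.2, define
$$Y(\lambda)=b(y)\,T_{\varepsilon,1/4}(y)\,T_{1,1/2}(y),\qquad y=p\,\frac{p^2-\lambda}{p^2+\lambda}.$$
For $\lambda=\xi^2$ and $d=|p-|\xi||$, we have $|y|\asymp\min(d,p)$. Since $b(-y)=1/b(y)$,
$$Y^2\le C\sqrt\varepsilon\,(1+d)^{3/2}\quad(|\xi|<p),\qquad Y^{-2}\le\frac{C\sqrt\varepsilon}{|y|(1+|y|)^{1/2}}\quad(|\xi|>p). \tag{2.10}$$
As $Y(\infty)\ne0$, we can write $Y=Y_1/Y_2$ with coprime real polynomials and $\deg Y_2\le\deg Y_1=m$. By Lemma 2.2, $2m+1$ is bounded by (2.9).

*Step 2: the trial space.* Consider the real span of the hat functions and the element bubbles $\sin kx$, $1\le k<p$. On $t+2\mathbb Z$, the Fourier transform of such a function $f$ equals $q(\xi^2)/G(\xi^2)$ for a polynomial $q$ of degree less than $p$.

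The $f$ supported in $[0,n\pi]$ and orthogonal to $\ker Y_1(-\partial^2)$ form a space of dimension at least $np-1-2m$. For each of them, $\hat u=\hat f/Y(\xi^2)$ defines a real $u\in H^1(\mathbb R)$ supported in $[0,n\pi]$. On each element, $u$ lies in the finite-dimensional space $\ker(GY_1)(-\partial^2)$.

Identify $u$ with the polynomial vector $\sum_iz^iu(\cdot+i\pi)|_{(0,\pi)}$. The map $f\mapsto u$ is injective and commutes with shifts, so these vectors span a $p$-dimensional space over $\mathbb R(z)$. By (F), we obtain generators $\phi_1,\dots,\phi_p$ with $\sum m_a\le2m+1$ and $B(t)$ positive definite.

A nontrivial finite combination of translates of each $\phi_a$ is one of the functions $u$. Hence $\phi_a$ has no jumps and belongs to $H^1(\mathbb R)$. For the same reason, for all but finitely many $t$,
$$V_t=\Big\{\Big(\frac{q(\lambda_j)}{G(\lambda_j)Y(\lambda_j)}\Big)_{j\ge1}:\ \deg q<p\Big\}.$$
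By continuity it suffices to treat these $t$. Lagrange interpolation shows that $V_t$ is the graph
$$x_k=\frac{U(\lambda_k)}{Y(\lambda_k)}\sum_{i\le p}\frac{Y(\lambda_i)}{U'(\lambda_i)}\,\frac{x_i}{\lambda_k-\lambda_i},\qquad k>p. \tag{2.11}$$

*Step 3: an inertia criterion.* Let $H$ be a large absolute constant, and assume $H\varepsilon\le1/2$. Constants below do not depend on $H$. For $j\le p$, put $\omega=(1+H\varepsilon/p)\omega_j$ and $\mu=\omega^2$. We show that $\mu_j<\mu$ whenever $j=p$ or $\omega<\omega_{j+1}$.

This is enough. If $j$ fails the condition, then $j+1$ meets it, because $\omega_{j+2}=\omega_j+2$. In that case $\mu_j\le\mu_{j+1}\le(1+H\varepsilon/p)^4\lambda_j$.

Let $J=\operatorname{diag}(\lambda_i-\mu)_{i\le p}$. Let $Z$ map $(x_i)_{i\le p}$ to $((\lambda_k-\mu)_+^{1/2}x_k)_{k>p}$ by (2.11). If $-ZJ^{-1}Z^T<I$, then $J+\theta Z^TZ$ is nonsingular for $0\le\theta\le1$. It then has $j$ negative eigenvalues, as $J$ does. The form $\sum_i(\lambda_i-\mu)|x_i|^2$ on $V_t$ is bounded above by $J+Z^TZ$, so $\mu_j<\mu$.

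It therefore remains to prove, for every real unit vector $\zeta=(\zeta_k)_{k>p}$, that
$$\Sigma:=\sum_{i\le p}\frac{Y(\lambda_i)^2\psi(\lambda_i)^2}{U'(\lambda_i)^2(\mu-\lambda_i)}<1,\qquad\text{where}\quad\psi(\lambda)=\sum_{k>p}\zeta_k\frac{U(\lambda_k)}{Y(\lambda_k)}\frac{(\lambda_k-\mu)_+^{1/2}}{\lambda_k-\lambda}.$$

*Step 4: bounds for $\psi$.* Let $D=(p-\omega)_+$, and let $d=p-|\xi|$ be positive and at least $D/2$. By (2.4) and (2.10),
$$\frac{U(\lambda_k)^2}{Y(\lambda_k)^2\,\omega_k}\le\frac{C\sqrt\varepsilon\,\min(1,d_k)}{p^2(1+d_k)^{1/2}}.$$
We also have
$$\frac{(\lambda_k-\mu)_+}{(\lambda_k-\xi^2)^2}\le\frac4{\omega_k(d_k+d)},\qquad\frac{\min(1,d_k)}{d_k+d}\le\frac2{1+d_k+d}.$$
So the moduli of the terms of $\psi(\xi^2)$ sum to at most
$$C\varepsilon^{1/4}p^{-1}\Psi(d),\qquad\Psi(d)=\sum_{n\ge1}|\zeta_{p+n}|\,n^{-1/4}(n+d)^{-1/2}. \tag{2.12}$$
Moreover,
$$\Psi(d)^2\le C(1+d)^{-1/2},\qquad\sum_{i\le p}(1+d_i)^{-1/2}\Psi(d_i)^2\le C. \tag{2.13}$$
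The first inequality is Cauchy–Schwarz. The second is Schur's test, with weights $n^{-1/2}$, for the kernel $(nn')^{-1/4}(n+n')^{-1/2}$.

*Step 5: the estimate of $\Sigma$.* Define the even function
$$F(\xi)=p^3\Big(\frac{Y(\xi^2)\psi(\xi^2)}{\gamma_\sigma(p+\xi)\gamma_\sigma(p-\xi)}\Big)^2 .$$
For $d\ge\max(D/2,\tau)$, the bounds (2.2), (2.10), (2.12) and (2.13) give
$$F(\xi)\le C\varepsilon(1+d)^{1/2}\Psi(d)^2\le C\varepsilon. \tag{2.14}$$

By (2.3), $U'(\lambda_i)=\frac\pi{2\lambda_i}\gamma_\sigma(p+\omega_i)\gamma_\sigma(p-\omega_i)$. The terms of $\Sigma$ with $d_i<D/2$ are nonpositive, and we discard them. In the others we use $\lambda_i^2/(\mu-\lambda_i)\le\mu^2/(\mu-\lambda_i)$, which holds for either sign of $\mu-\lambda_i$. This gives
$$\Sigma\le\frac{2\omega^3}{\pi^2p^3}\sum_{\xi\in\Xi}\frac{F(\xi)}{\omega-\xi},\qquad\Xi=\{\pm\omega_i:\ i\le p,\ d_i\ge D/2\}.$$
We split the right side into three parts.

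(a) *The points with $|\omega-\xi|\le2$.* There are at most six. Those with $\xi<\omega$ satisfy $\omega-\xi\ge\omega-\omega_j\ge H\varepsilon\omega/(2p)$. By (2.14) they contribute at most $C/H$.

(b) *The points with $2<|\omega-\xi|\le D/2$.* These occur only if $D>4$. On the interval $|\omega-\xi|\le D/2$ we then have $d\ge D/2>2$, $y\asymp d$ and $|dy/d\xi|\le4$.

Since $|b|\le1$ in the right half-plane, $|b'(y)|\le1/y$. The logarithmic derivatives in $\xi$ of the factors $T$, of the factors $\gamma_\sigma$, and of each term of $\psi(\xi^2)$ are $O(1/d)$. Using (2.12), (2.13) and $|b|\le1$, we obtain $|F'|\le C\sqrt\varepsilon/D$ on the interval.

The points of $\Xi$ in this interval are exactly those of the two progressions $\pm t+2\mathbb Z$. So the sum of $(\omega-\xi)^{-1}$ over part (b) is $O(1)$. Writing $F(\xi)=F(\omega)+O(\sqrt\varepsilon\,|\omega-\xi|/D)$ bounds the contribution by $C\sqrt\varepsilon$.

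(c) *The remaining points.* Those with $\xi<\omega$ satisfy $1+d\le1+D+\omega-\xi\le4(\omega-\xi)$. By (2.14) and (2.13) they contribute at most $C\varepsilon$.

Altogether, $\Sigma\le C/H+C\sqrt\varepsilon$. This is less than $1$ once $H$ is large and $\varepsilon$ is small. $\square$

## 3 Consequences for the two classes of matrices

For $p=1$, the error describes the Dirichlet problem exactly. Let $T^{(\alpha,m)}-H^{(\alpha,m)}$ and $T^{(\beta,m)}-H^{(\beta,m)}$ be the $n\times n$ matrices of bandwidth $m$ in [3, Theorem 2.1]. That theorem gives the eigenvectors $(\sin j\pi kh)_k$, $h=1/(n+1)$, and the eigenvalues $\mu_1(jh)$, where
$$\mu_1(t)=\frac{\alpha_0+2\sum_{l=1}^m\alpha_l\cos l\pi t}{\beta_0+2\sum_{l=1}^m\beta_l\cos l\pi t}.$$
After multiplication by $(\pi/h)^2$, these eigenvalues approximate $(j\pi)^2$. The supremum of their relative errors over $j$ and $n$ is $\operatorname{err}$. Theorems 2.5 and 2.7 now give the following.

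**Corollary 3.1 (Limits of the two families).**

1. *Over real $\alpha,\beta$ independent of $n$, with positive denominator in $\mu_1$, the least error of the Toeplitz-plus-Hankel GEVP of bandwidth $m$ has order $e^{-\pi\sqrt{2m}}$. This order is attained with Toeplitz parts that come from a conforming scheme.*
2. *For corner-overlapped block-diagonal schemes with blocks of order $k\ge2$, the least value of $\operatorname{err}$ has order $1/k$. The cosine element attains this order.*

For comparison, the outlier-free splines of degree $m$ in [10, 14] also have bandwidth $m$. Their eigenvalues sample the B-spline symbol
$$\mu_1(t)=\sum_{\xi\in t+2\mathbb Z}\xi^{-2m}\Big/\sum_{\xi\in t+2\mathbb Z}\xi^{-2m-2}.$$
This is a weighted mean of the numbers $\xi^2\ge t^2$. At $t=1-1/(2m)$, the point $\xi=t-2$ has weight at least $c$ and satisfies $\xi^2-t^2=2/m$. So their error is at least $c/m$.

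Neither family makes the best use of a large block.

**Corollary 3.2 (Blocks of a fixed order).** *For $k\ge2$,*
$$\min_{p+r=k}\mathcal E_c(p,r)\asymp e^{-\pi\sqrt{2k}},\qquad\min_{p+r=k}\mathcal E(p,r)\asymp k^{-1/2}e^{-\pi\sqrt{2k}} .$$
*These orders are attained at $p=1$ and at $p=\lfloor\sqrt k\rfloor$, respectively.*

*Proof.* The first statement follows from Theorem 2.7 and $\log^2p\le2\pi^2p$. The second follows from Theorem 2.5 and $\sqrt{2k}-\sqrt{2(k-p)}\asymp p/\sqrt k$. $\square$

**Remark 3.3.** If $r\ge\log^4p$, the two theorems give
$$\mathcal E_c(p,r)\asymp\mathcal E_c(1,r)\asymp p\,\mathcal E(p,r).$$
In this range, extra unknowns per element improve the best conforming method by at most a constant factor. With unrestricted element matrices, they improve the best method by a factor of order $p$.

## 4 Concluding remarks

The overlap between neighbouring elements largely decides how accurate an entire discrete spectrum can be. With one shared unknown, no choice of entries does better than the reciprocal of the block size. A growing overlap allows root-exponential accuracy, which the outlier-free splines do not reach.

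The results concern identical elements in one dimension, with modes matched by wavenumber and branch. We have not computed the absolute constants. We also make no claim about the conditioning of the constructed bases or the convergence order of a fixed eigenvalue. Whether the two laws survive a bound on the condition number of the mass matrix, and whether the conforming lower bound extends to nonuniform meshes, are questions we leave open.
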